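\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Ax}{\mathit{Ax}}
\newcommand{\Vars}{\mathrm{Vars}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\nodes}{\mathit{nodes}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\syn}{\mathit{syn}}
\newcommand{\best}{\mathit{best}}
\newcommand{\col}{\mathit{col}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\lst}{\mathit{list}}
\newcommand{\spine}{\mathit{spine}}
\newcommand{\one}{\mathit{one}}
\newcommand{\two}{\mathit{two}}
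\newcommand{\wrap}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Tight Bounds for Approximating Generalizations\\ of Maximal Rank Modulo A, C, and AC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how specific a generalization modulo associativity (A), commutativity (C), or both (AC) can be if it must be computed in polynomial time. Specificity is measured by rank, the number of nodes minus the number of distinct free variables. For first-order terms this is the height in the generality order. For simply typed lambda terms of arity at most $d\ge 2$, with equational symbols at base types, a higher-order pattern generalization within a factor $d$ of the maximal rank is computable in polynomial time. We prove that, given one equational symbol, every smaller constant factor is NP-hard to achieve. It is even NP-hard to improve on the syntactic least general generalization by a factor $1+\eps$ when a factor $d-\eps$ is possible. Both lower bounds hold for first-order terms over every finite one-sorted signature of maximal arity $d$ with an equational symbol, with one exception: a single AC symbol with constants admits an approximation scheme.
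\end{abstract}

\section{Introduction}

Given two terms, anti-unification looks for a third one which has both as instances and retains as much of their common structure as possible. In the empty theory there is a best answer, the least general generalization (lgg)~\cite{Plotkin,Reynolds}. This remains true for simply typed lambda terms if the answer has to be a higher-order pattern, and that lgg is computable in linear time~\cite{BKLV}. With associative or commutative symbols, it gives way to a finite set of incomparable lggs~\cite{AEEM,CK}.

Cerna and Kutsia~\cite{CK,CKj} gave a complete algorithm for higher-order pattern generalization modulo A, C, and AC. To avoid its large search space, they also proposed greedy procedures which return one generalization. These run in linear time on so-called total $1$-determined and $(1,l)$-distinct problems, and in quadratic time on total $k$-determined and $(k,l)$-distinct problems for fixed $k,l$. The result is \emph{$\cE$-refined}: it is not strictly more general than the syntactic lgg. The syntactic lgg itself meets this requirement, so one may ask how much more a polynomial-time algorithm could promise.

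We answer this question for the measure of Reynolds~\cite{Reynolds}, which we call \emph{rank}. It counts the symbols that a generalization preserves plus the repetitions of its variables. For first-order terms it is the length of a longest chain of proper instantiations leading from a variable to the term. Let $d\ge 2$ bound the number of arguments of constants and bound variables, and let the equational symbols be binary operations on base types. Dynamic programming gets within a factor $d$ of the maximal rank, whereas the greedy choice function of~\cite{CK} can miss it by a factor linear in the input size. Our main result is that $d$ cannot be improved. For every sufficiently small $\eps>0$ we prove the following.
\begin{itemize}
\item In the presence of one A, C, or AC symbol, the factor $d-\eps$ is NP-hard to achieve. So is an improvement over the syntactic lgg by a factor $1+\eps$ on the inputs that allow an improvement by $d-\eps$. Under the Exponential Time Hypothesis (ETH), neither task can be solved in time $2^{O(n^{1-\beta})}$ for any $\beta>0$.
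\item The same holds for first-order terms over every finite one-sorted signature of maximal arity $d$ with an equational symbol, unless its only symbol of positive arity is one AC symbol. In that case maximizing the rank is NP-hard but has a polynomial-time approximation scheme.
\item The lower bounds hold inside the fragments of~\cite{CK}. For A and $d=2$ they hold for total $1$-determined problems. Given a free symbol of arity $d$, they hold for total $2$-determined problems (A and C) and total $(2,1)$-distinct problems (AC).
\end{itemize}
The lower bounds come from a gap version of equational matching. We construct terms $t$ and $s$ such that almost every leaf of $t$ repeats an earlier variable. It is NP-hard to tell whether $s$ is an instance of $t$, or no generalization of $t$ and $s$ keeps more than a tiny fraction of these repetitions.

Matching modulo A, C, and AC is NP-complete~\cite{BKN}, which implies that exact maximization of the rank is NP-hard. The closest optimization result that we know is due to Yernaux and Vanhoof~\cite{YV}. For unordered goals, they maximize the number of preserved symbols in polynomial time, and show that minimizing the number of variables among such generalizations is NP-hard. Tree edit distance with variables is also NP-hard~\cite{Akutsu}, and some related string problems, including a maximization version of generalized function matching, have no approximation scheme unless $\mathrm{P}=\mathrm{NP}$~\cite{CP}. We know of no earlier approximation threshold for anti-unification; see~\cite{Survey} for a survey of the area. Our upper bound adapts the classical recursion for comparing trees and matching linear terms~\cite{Matula,BKN,YV}. The lower bounds start from the PCP theorem of Moshkovitz and Raz~\cite{MR} and use the notion of agreement soundness from the hardness of set cover~\cite{Feige,Moshkovitz}.

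Section~\ref{sec:prelim} defines the rank and the problem, and Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:towards} prepares the reductions. The next three sections treat a single associative symbol (Section~\ref{sec:A}), a commutative symbol or several symbols (Section~\ref{sec:C}), and a single AC symbol (Section~\ref{sec:AC}). They are independent of each other. Section~\ref{sec:opt} derives the results listed above.

\section{Preliminaries}\label{sec:prelim}

We use the notation of~\cite{CK} and write $[n]=\{1,\dots,n\}$. Terms are simply typed and in $\eta$-long $\beta$-normal form. A \emph{pattern} is a term whose free variables are applied only to pairwise distinct bound variables. A constant $f$ has a set of axioms $\Ax(f)\subseteq\{\sA,\sC\}$. It is \emph{free} if this set is empty and \emph{equational} otherwise. Equational symbols have a type $\delta\to\delta\to\delta$ with $\delta$ a base type. The axioms generate the equality $=_\cE$. We write $r\preceq_\cE t$ if $r\sigma=_\cE t$ for some substitution $\sigma$, and $\prec_\cE$ for the strict part of this relation.

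A \emph{generalization} of $t$ and $s$ is a pattern $r$ with $r\preceq_\cE t$ and $r\preceq_\cE s$. It is \emph{syntactic} if both relations hold without the axioms. The input terms may contain free variables. Equational symbols are counted as binary. The \emph{flattened form}, in which nested applications of one associative symbol are merged, is used only where we say so.

A \emph{first-order signature} $\Sigma$ is a finite set of constants of types $\delta\to\dots\to\delta$, for one base type $\delta$. The \emph{$\Sigma$-terms} are built from $\Sigma$ and free variables of type $\delta$. Generalizations of $\Sigma$-terms are again $\Sigma$-terms. We call $\Sigma$ \emph{elementary AC} if it has exactly one symbol of positive arity and this symbol is AC.

We view terms as trees. If $h$ is a constant or a bound variable, then $\lambda\vec x.h(r_1,\dots,r_m)$ is a \emph{rigid node} with children $r_1,\dots,r_m$. If $h$ is a free variable, the term is a single leaf, called a \emph{variable occurrence}. A term has \emph{arity at most $d$} if no rigid node has more than $d$ children.

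\begin{definition}[Rank]
Let $r$ be a pattern with $\nodes(r)$ nodes and the set of free variables $\Vars(r)$. Its \emph{skeleton size} $\sk(r)$ is the number of rigid nodes. Its \emph{number of repetitions} $\rep(r)$ is the number of variable occurrences minus $|\Vars(r)|$. Its \emph{rank} is
\[\rank(r)=\sk(r)+\rep(r)=\nodes(r)-|\Vars(r)|.\]
\end{definition}

These numbers are invariant under $=_\cE$. In the algorithm of~\cite{CK}, $\sk$ counts decomposition steps and $\rep$ counts merge steps. The \emph{linearization} of $r$ gives each occurrence its own fresh variable. To bound $\rep(r)$ from above, we will discard some variable occurrences so that the remaining ones carry pairwise distinct variables. Then $\rep(r)$ is at most the number of discarded occurrences.

\begin{lemma}\label{lem:rank}
Let $r$ and $r'$ be patterns.
\begin{enumerate}
\item If $r\preceq_\cE r'$, then $\sk(r)\le\sk(r')$ and $\rank(r)\le\rank(r')$.
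\item For $\Sigma$-terms, $r\prec_\cE r'$ implies $\rank(r)<\rank(r')$. Moreover, $\rank(r)$ is the maximal number of steps in a chain $X\prec_\cE\dots\prec_\cE r$.
\item If $r$ has arity at most $d\ge1$, then $\rep(r)\le(d-1)\,\sk(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r\sigma=_\cE r'$. Each $Z\in\Vars(r)$ is applied to distinct bound variables. Hence $Z\sigma$ is a pattern, and the tree of $r\sigma$ arises by putting the tree of $Z\sigma$ at each of the $o_Z\ge1$ occurrences of $Z$. This gives $\sk(r)\le\sk(r')$ and
\[
\rank(r')-\rank(r)\ \ge\ \sum_Z\Big(o_Z\big(\nodes(Z\sigma)-1\big)-\big(|\Vars(Z\sigma)|-1\big)\Big)\ \ge\ \sum_Z\rank(Z\sigma)\ \ge\ 0.
\]
For $\Sigma$-terms, equality forces the $Z\sigma$ to be distinct variables, and then $r'\preceq_\cE r$. So a chain ending in $r$ has at most $\rank(r)$ steps. To attain this number, build the linearization of $r$ one symbol at a time, and then identify variables one pair at a time.

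Finally, a tree with $\sk(r)$ rigid nodes, each with at most $d$ children, has at most $(d-1)\sk(r)+1$ other nodes. If it has any, then $|\Vars(r)|\ge1$.
\end{proof}

For higher-order patterns the rank is monotone but not strictly so, since it ignores the argument lists of free variables. We study the following problem.
\begin{description}
\item[Given:] Terms $t$ and $s$ of the same type.
\item[Find:] A generalization of $t$ and $s$ of the largest possible rank.
\end{description}
We denote the largest rank by $\opt(t,s)$, and the rank of the syntactic lgg by $\syn(t,s)$. An algorithm \emph{achieves the factor} $\rho$ if it always returns a generalization of rank at least $\opt(t,s)/\rho$. Without equational symbols, $\opt=\syn$.

\section{Generalizations with a Largest Skeleton}\label{sec:upper}

The choice function of~\cite{CK} completes each candidate decomposition syntactically and commits to one with a least general result. This can lose almost all of the rank.

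\begin{example}
Let $f$ be commutative, let the other symbols be free, and put $u=h^n(c)$. Consider
\[t=f(f(u,a),\,c),\qquad s=f(f(b,a),\,f(b,u)).\]
The two decompositions at the root have the syntactic completions $f(f(X,a),Y)$ and $f(f(X,Z),Y)$. The first is strictly less general and is chosen. It leads to rank at most $3$. The second decomposition leads to $f(f(u,X),Y)$, of rank $n+3$.
\end{example}

Such losses can be avoided, because the skeleton size can be maximized exactly.

\begin{theorem}\label{thm:upper}
A generalization of maximal skeleton size can be computed in polynomial time. For terms of arity at most $d\ge2$, an $\cE$-refined generalization of rank at least $\opt(t,s)/d$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
For subterms $t,s$ of the same type under common binders $\vec x$, let $\best(t,s)$ be the maximal skeleton size of a generalization of $\lambda\vec x.t$ and $\lambda\vec x.s$. Linearization preserves the skeleton, so subproblems can be solved independently, with disjoint sets of free variables. We move leading abstractions into $\vec x$ and distinguish cases by the heads.

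If the heads differ or are free variables, then $\best(t,s)=0$, attained by $X(\vec x)$. If the common head is a free constant or a bound variable, then $\best(t,s)=1+\sum_i\best(t_i,s_i)$, where $t_i,s_i$ are the arguments. If its only axiom is $\sC$, we take the better of the two pairings of the arguments.

Now let $f$ be A or AC, with flattened forms $t=f(t_1,\dots,t_n)$ and $s=f(s_1,\dots,s_m)$. A flattened generalization $f(r_1,\dots,r_p)$ divides each argument list into $p$ nonempty groups and pairs the groups. For A, the groups are intervals paired in order. If $r_i$ has a rigid head, both of its groups are singletons. Conversely, every such division yields a generalization. Therefore $\best(t,s)$ is the maximum, over the divisions, of
\[p-1+\sum\big\{\best(t_i,s_j)\ \big|\ \{t_i\}\text{ is paired with }\{s_j\}\big\}.\]
For A, a table indexed by pairs of prefixes gives this maximum in $O(n^2m^2)$ steps. For AC, put $e=n$ if $n=m$, and $e=\min(n,m)-1$ otherwise. Every division has $p\le\min(n,m)$ and at most $e$ pairs of singletons. Any $e$ disjoint pairs extend to a division with $p=\min(n,m)$. The weights $\best(t_i,s_j)$ are nonnegative, so it suffices to find a bipartite matching of size $e$ and maximal weight. There are quadratically many pairs of positions, and the total time is polynomial.

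Let $r$ be the result and let $r^*$ have maximal rank. The rigid heads of $r^*$ occur in $t$, so $r^*$ has arity at most $d$. By Lemma~\ref{lem:rank},
\[\rank(r^*)\le d\cdot\sk(r^*)\le d\cdot\sk(r)\le d\cdot\rank(r).\]
We return $r$ if $\rank(r)>\syn(t,s)$, and the syntactic lgg otherwise. By monotonicity of the rank, the answer is $\cE$-refined.
\end{proof}

\section{Towards Lower Bounds}\label{sec:towards}

The analysis above gives up all repetitions. The next definition expresses that essentially nothing better is possible.

\begin{definition}[Full gap]\label{def:gap}
A first-order signature $\Sigma$ of maximal arity $d$ has a \emph{full gap} if the following holds for every $0<\eps<1$. A 3-CNF formula $\varphi$ of size $n$ can be mapped in polynomial time to $\Sigma$-terms $t,s$ of size $n^{1+o(1)}$ such that, with $k=\sk(t)>0$:
\begin{description}
\item[(G1)] The linearization of $t$ is a syntactic generalization of $t$ and $s$, and $\rep(t)\ge(d-1-\eps)k$.
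\item[(G2)] If $\varphi$ is satisfiable, then $t\preceq_\cE s$.
\item[(G3)] If $\varphi$ is unsatisfiable, then every generalization $r$ of $t$ and $s$ has $\rep(r)\le\eps k$.
\end{description}
\end{definition}

In case (G2), $t$ is the unique lgg up to equivalence. Both of our reductions pass through the following problem.

\begin{definition}[Selection instance]
A \emph{selection instance} with parameters $D,L$ consists of a set $[N]$ of \emph{slots}, a partition of the slots into \emph{blocks}, a second partition into \emph{classes} of size $D$, and a color $\col(i,a)$ for each slot $i$ and \emph{label} $a\in[L]$. The class of $i$ is denoted by $\cl(i)$.

A \emph{labeling} $\ell$ assigns a label to each block $B$, and thereby the color $\col(i,\ell(B))$ to each $i\in B$. A slot \emph{collides} if another slot of its class gets the same color. The labeling is \emph{perfect} if all classes are monochromatic.
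\end{definition}

Its hardness comes from label cover. An instance of label cover is a bipartite multigraph with edge set $F$ and a partial map $\pi_e:[L]\to[R]$ for each $e\in F$. An assignment of labels from $[L]$ to the left vertices and from $[R]$ to the right vertices \emph{satisfies} $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

\begin{theorem}[Moshkovitz and Raz~\cite{MR}]\label{thm:MR}
For every $\xi>0$ there are constants $L,R$ and a polynomial-time reduction from 3-CNF formulas of size $n$ to label cover instances of size $n^{1+o(1)}$ with the following property. If the formula is satisfiable, some assignment satisfies all edges. Otherwise, no assignment satisfies more than $\xi|F|$ edges.
\end{theorem}

We also use explicit expanders. For every $\xi>0$ there is a degree $\Delta$ such that, on any given number of vertices, one can construct in polynomial time a $\Delta$-regular multigraph whose normalized adjacency matrix has norm at most $\xi$ on the vectors with sum zero. Constant powers of the graphs in~\cite[Section~2]{Dinur} have this property. Start a random walk at a uniformly chosen vertex. Two given distinct positions of the walk both lie in a given set of density $p$ with probability at most $p^2+\xi p$. This follows by splitting the indicator vector of the set into a constant vector and a vector with sum zero.

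\begin{lemma}\label{lem:sel}
For all $D\ge2$ and $\gamma>0$ there is a power of two $L\ge2$ such that the following holds for every $\kappa>0$. A 3-CNF formula $\varphi$ of size $n$ can be mapped in polynomial time to a selection instance with parameters $D,L$ and $N=n^{1+o(1)}$ slots, such that:
\begin{enumerate}
\item If $\varphi$ is satisfiable, there is a perfect labeling.
\item If $\varphi$ is unsatisfiable, at most $\gamma N$ slots collide under any labeling.
\item There are at most $\kappa N$ blocks, and each has at most $\kappa N$ slots.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:MR} with $\xi=\gamma/(2D)$. Remove isolated vertices, and duplicate left labels to make $L\ge2$ a power of two. For each right vertex $v$, put an expander with parameter $\xi$ on the set $F_v$ of edges at $v$.

For each of its $|F_v|\Delta^{D-1}$ walks $e_1,\dots,e_D$, create a class of $D$ slots. The blocks correspond to the left vertices. The $j$th slot of the class belongs to the left endpoint of $e_j$, and its color under the label $a$ is $\pi_{e_j}(a)$. If this is undefined, the color is a new one, used nowhere else. Thus $N=D\Delta^{D-1}|F|$. An assignment satisfying all edges gives a perfect labeling.

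Let $\varphi$ be unsatisfiable and fix a labeling $\ell$. Let $p_{v,b}$ be the fraction of the edges $e=(u,v)$ in $F_v$ with $\pi_e(\ell(u))=b$, and put $p_v=\max_b p_{v,b}$. Assigning to each $v$ a maximizing $b$ shows that $\sum_v|F_v|\,p_v\le\xi|F|$. In a random class created for $v$, two given slots have the same color with probability at most
\[\sum_b\big(p_{v,b}^2+\xi p_{v,b}\big)\le p_v+\xi.\]
Hence the number of colliding slots is at most
\[\sum_v|F_v|\Delta^{D-1}D^2(p_v+\xi)\le2\xi DN=\gamma N.\]

For the third property, first replace each class by $\lceil1/\kappa\rceil$ copies, keeping the copied slots in their old blocks. Then take $\lceil1/\kappa\rceil$ disjoint copies of the whole instance. Both operations preserve $D$, $L$, and the first two properties.
\end{proof}

In the following constructions, each occurrence of $*$ stands for a fresh variable that appears nowhere else.

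\section{Associative Case}\label{sec:A}

Here the only symbol of positive arity is $f$, with $\Ax(f)=\{\sA\}$. We write terms as nonempty words, bracketed to the right. Substitutions replace variables by nonempty words.

For each block, $t$ will list the classes of its slots, and $s$ will list their colors under each label in turn. The difficulty is that a generalization may align any part of $t$ with any part of $s$. To make unintended alignments useless, we replace each letter by $K$ letters, arranged in an order that identifies its position.

\begin{lemma}\label{lem:orders}
Fix $\eta>0$. Given $M\ge2$, one can compute in time polynomial in $M$ a number $K=O(\log M)$ and linear orders $<_1,\dots,<_M$ on $[K]$ with the following property. Let $q\ne q'$ and $(p,p')\ne(q,q')$. If a partial injection $\psi$ on $[K]$ is increasing both from $<_q$ to $<_p$ and from $<_{q'}$ to $<_{p'}$, then its domain has fewer than $\eta K$ elements.
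\end{lemma}
\begin{proof}
Let $c=\lceil4/\eta\rceil$, let $h$ be the least positive integer with $h!>2M^4\,4^{ch}$, and put $K=ch$. Since $h!\ge(2\cdot4^c)^h$ for all large $h$, we have $h=O(\log M)$. By minimality, $h!\le2hM^4\,4^{ch}=M^{O(1)}$. Therefore also $K!\le c^K(h!)^c=M^{O(1)}$. We require two kinds of conditions.
\begin{description}
\item[(a)] For $p\ne q$, the orders $<_p$ and $<_q$ agree on no set of size $h$.
\item[(b)] For $q\ne q'$ and any $p,p'$, there are no disjoint sets $U,V$ of size $h$ with a bijection $U\to V$ that is increasing from $<_q$ to $<_p$ and from $<_{q'}$ to $<_{p'}$.
\end{description}
Choose the orders independently and uniformly at random. A given condition (a) fails with probability at most $2^K/h!$. For (b), fix $U$ and $V$, and condition on the restrictions of all orders to $V$ and of $<_q$ to $U$. This determines the bijection, while the restriction of $<_{q'}$ to $U$ is still uniform. So a given condition (b) fails with probability at most $4^K/h!$. The expected number of failed conditions is at most $2M^4\,4^K/h!<1$.

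Fix the orders one by one, keeping the conditional expectation below $1$. Each condition involves at most four orders, so its conditional probability can be computed by enumerating at most $(K!)^4$ cases. This takes polynomial time and yields orders satisfying all conditions.

Suppose that $\psi$ is as in the statement and has at least $\eta K\ge4h$ points in its domain. If it has $h$ fixed points, then (a) fails for $p,q$ or for $p',q'$. Otherwise, more than $3h$ points $z$ have $\psi(z)\ne z$. Each of the corresponding pairs $(z,\psi(z))$ shares a point with at most two others. So $h$ of these pairs are pairwise disjoint, and (b) fails.
\end{proof}

\begin{theorem}\label{thm:A}
A first-order signature whose only symbol of positive arity is $f$, with $\Ax(f)=\{\sA\}$, has a full gap. The terms $t,s$ can be taken to be words over disjoint sets of variables.
\end{theorem}
\begin{proof}
\emph{Construction.} Apply Lemma~\ref{lem:sel} with $\gamma=\eps/3$, $D=\lceil1/\gamma\rceil$, and $\kappa=1$. Let $B_1,\dots,B_m$ be the blocks. Put $J=\lceil L/\gamma\rceil$, and call the pairs $(i,j)\in[N]\times[J]$ \emph{cells}. Lemma~\ref{lem:orders} with $\eta=\gamma/(2D^2L^2)$ gives an order $<_q$ on $[K]$ for each cell $q$.

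For a cell $q=(i,j)$ and a label $a$, define two words of length $K$, called \emph{segments}. In both, $z$ runs through $[K]$ in the order $<_q$:
\[x_q=\prod_z X_{\cl(i),\,j,\,z},\qquad y_{q,a}=\prod_z Y_{\cl(i),\,j,\,\col(i,a),\,z}.\]
For a block $B$, put
\[T_B=\prod_{j=1}^J\prod_{i\in B}x_{(i,j)},\qquad S_{B,a}=\prod_{j=1}^J\prod_{i\in B}y_{(i,j),a},\qquad S_B=S_{B,1}\cdots S_{B,L}.\]
The terms are
\[t=*\ T_{B_1}*\ T_{B_2}\cdots*\ T_{B_m}*,\qquad s=*\ S_{B_1}*\ S_{B_2}\cdots*\ S_{B_m}*.\]
They have size $O(N\log N)$.

\emph{(G1).} Put $P=NJK$. Then $k=P+m\le(1+\gamma)P$. Each variable $X_{C,j,z}$ occurs $D$ times, so $\rep(t)=(1-1/D)P\ge(1-2\gamma)k$. The word $s$ is at least as long as $t$. Hence it is a syntactic instance of the linearization of $t$.

\emph{(G2).} Let $\ell$ be a perfect labeling, giving the class $C$ the color $b_C$. The substitution $X_{C,j,z}\mapsto Y_{C,j,b_C,z}$ maps each $T_B$ to $S_{B,\ell(B)}$. The variables $*$ of $t$ are mapped to the remaining factors of $s$, which are nonempty.

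\emph{(G3).} Let $r\vartheta=_\cE t$ and $r\sigma=_\cE s$. Then $r$ is a word of variables. The images of an occurrence in $r$ start at some position of $t$ and at some position of $s$. Both positions increase strictly as we read $r$ from left to right. Two occurrences of the same variable are called \emph{partners}. They start at equal letters of $t$, and at equal letters of $s$.

We need to consider only occurrences that have a partner. Such an occurrence cannot start at a $*$, so it starts in segments $x_q$ and $y_{p,a}$. We call $(q,p,a)$ its \emph{box}, $q$ its cell, and $a$ its label. The occurrence is \emph{straight} if $p=q$. By monotonicity, the number of boxes in use is at most the total number of segments, which is at most $2NJL$. We discard occurrences in three steps.

First, discard those that are not straight. Fix a box $(q,p,a)$ with $p\ne q$, and let $(q',p',a')$ be the box of a partner of one of its occurrences. No letter is repeated within a segment, so $q'\ne q$. The cells $q$ and $q'$ have the same class and the same second component, and so do $p$ and $p'$. This leaves at most $D^2L$ choices for $(q',p',a')$.

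Fix one of these choices, and consider the occurrences in the first box with a partner in the second. Each starts at a letter of $x_q$ with some last index $z$, and at a letter of $y_{p,a}$ with some last index $\psi(z)$. This defines a partial injection $\psi$ that is increasing from $<_q$ to $<_p$. The partners start at the same letters in $x_{q'}$ and $y_{p',a'}$. So $\psi$ is also increasing from $<_{q'}$ to $<_{p'}$, and its domain has fewer than $\eta K$ elements. Altogether, this step discards at most
\[2NJL\cdot D^2L\cdot\eta K=\gamma P\]
occurrences.

Second, call a pair $(B,j)$ \emph{mixed} if two straight occurrences with cells in $B\times\{j\}$ have different labels. Along the straight occurrences with cells in $B\times[J]$, neither $j$ nor the label ever decreases. Hence each block has fewer than $L$ mixed pairs. Discard the straight occurrences of all mixed pairs. Their number is at most $\sum_BL|B|K=LNK\le\gamma P$.

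For each $j$, define a labeling $\ell_j$. If occurrences with cells in $B\times\{j\}$ remain, let $\ell_j(B)$ be their common label. Otherwise choose it arbitrarily. In the third step, discard the occurrences with a cell $(i,j)$ such that $i$ collides under $\ell_j$. Since $\varphi$ is unsatisfiable, there are at most $J\cdot\gamma N\cdot K=\gamma P$ of them.

Suppose that two partners remain. They start at equal letters of $t$, so their cells are $(i,j)$ and $(i',j)$ with $i\ne i'$ and $\cl(i)=\cl(i')$. They are straight and start at equal letters of $s$, so $\ell_j$ gives $i$ and $i'$ the same color. But then both were discarded. Therefore $\rep(r)\le3\gamma P\le\eps k$.
\end{proof}

No argument of $t$ has the same head as an argument of $s$. Such problems have no nonempty alignment, and are total $1$-determined in the terminology of~\cite{CK}.

\section{Commutative and Mixed Cases}\label{sec:C}

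If $f$ is only commutative, or if a second symbol is available, we can prevent flattening. The shape of the terms then forces a generalization to choose one label in all blocks but one. The same construction works for A, C, and AC.

\begin{theorem}\label{thm:C}
Let $\Sigma$ be a first-order signature with an equational symbol $f$. If $\Ax(f)=\{\sC\}$, or if $\Sigma$ has a symbol $w\ne f$ of positive arity, then $\Sigma$ has a full gap.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $d$ be the maximal arity. If $\Sigma$ has a free symbol of arity $d$, call it $g$ and take $w=g$. Otherwise $d=2$, and we put $g=f$. Define $\wrap u=u$ if $\Ax(f)=\{\sC\}$, and $\wrap u=w(u,*,\dots,*)$ otherwise. Let $\lst()=\spine()=*$ and
\begin{align*}
\lst(Z_1,\dots,Z_q)&=g\big(Z_1,\dots,Z_{d-1},\lst(Z_d,\dots,Z_q)\big),\\
\spine(u_1,\dots,u_m)&=g\big(\wrap{u_1},*,\dots,*,\wrap{\spine(u_2,\dots,u_m)}\big).
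\end{align*}
The arguments of $\lst$ are first padded with at most $d-2$ variables $*$, so that $d-1$ divides their number. If $\sC\in\Ax(f)$, put
\[\one(u)=f(\wrap u,*),\qquad\two(u_1,u_2)=f(\wrap{u_1},\wrap{u_2}).\]
If $\Ax(f)=\{\sA\}$, put
\[\one(u)=f(*,f(\wrap u,*)),\qquad\two(u_1,u_2)=f(*,f(\wrap{u_1},f(\wrap{u_2},*))).\]
A substitution matching $u$ to $u_1$ or to $u_2$ extends, on the new variables $*$, to one matching $\one(u)$ to $\two(u_1,u_2)$. For $u_1$, the extension needs no axioms.

Apply Lemma~\ref{lem:sel} with $\gamma=\eps/(2d)$, $D=\lceil1/\gamma\rceil$, and $\kappa=\gamma/(7dL)$. Write $L=2^h$, and let $B_1,\dots,B_m$ be the blocks. For $B=\{i_1,\dots,i_q\}$ and a label $a$, define the \emph{lists}
\[T_B=\lst\big(X_{\cl(i_1)},\dots,X_{\cl(i_q)}\big),\qquad
S_{B,a}=\lst\big(Y_{\cl(i_1),\col(i_1,a)},\dots,Y_{\cl(i_q),\col(i_q,a)}\big).\]
Let $t_B=\one^h(T_B)$. Let $s_B$ be the complete binary tree of depth $h$, built with $\two$, that has $S_{B,1},\dots,S_{B,L}$ at its leaves. The terms are
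\[t=\spine(t_{B_1},\dots,t_{B_m}),\qquad s=\spine(s_{B_1},\dots,s_{B_m}).\]
They have size $O(N)$. An associative symbol occurs directly below itself only if both occurrences are in the same list. So flattening merges nodes only within a list, or within the $f$-nodes of a single $\one$ or $\two$.

\emph{(G1).} The linearization of $T_B$ matches $S_{B,1}$ syntactically. Hence the linearization of $t$ matches $s$ syntactically. The list $T_B$ has $\lceil|B|/(d-1)\rceil$ rigid nodes, and $t$ has at most $3h+3$ further rigid nodes per block. Since $3h+4\le7L$ and $m\le\kappa N$, we get
\begin{equation}\label{eq:k}
N\le(d-1)k\le N+7dL\kappa N=(1+\gamma)N.
\end{equation}
Thus $\rep(t)=(1-1/D)N\ge(1-2\gamma)(d-1)k\ge(d-1-\eps)k$.

\emph{(G2).} Let $\ell$ be a perfect labeling, giving the class $C$ the color $b_C$. The substitution $X_C\mapsto Y_{C,b_C}$ extends to one matching each $T_B$ to $S_{B,\ell(B)}$, and hence to one matching $t$ to $s$.

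\emph{(G3).} From now on all terms are flattened. Let $r$ be a generalization with $r\sigma=_\cE s$. We may assume that $r$ is not a variable. The tree of $r\sigma$ arises from that of $r$ by replacing each occurrence of a variable $Z$ by $Z\sigma$. The root of $Z\sigma$ is merged with its parent if both carry the same associative symbol. No two rigid nodes of $r$ are merged. Also, terms equal modulo $\cE$ have isomorphic unordered trees.

Therefore there is an injection $\phi$ from the rigid nodes of $r$ to those of $s$ that preserves the root and the parent relation. An occurrence of $Z$ with parent $p$ corresponds to a nonempty set of children of $\phi(p)$. We say that it \emph{covers} the leaves of the subtrees at these children. Those leaves carry exactly the variables of $Z\sigma$. Different occurrences correspond to disjoint sets of children and cover disjoint sets of leaves. There is an analogous injection into $t$. Both injections preserve and reflect the ancestor relation.

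Call a node \emph{branching} if it has two rigid children. The rigid nodes of each $t_B$ form a path, so all branching nodes of $t$ lie on the spine. Consequently, of any two branching nodes of $r$, one is an ancestor of the other.

Call a block $B$ \emph{exceptional} if the image of $\phi$ meets two different lists of $s_B$. The image is closed under ancestors. So the lowest common ancestor of these two lists, which lies in $s_B$, is the image of a branching node of $r$. Nodes in different $s_B$ are incomparable. Hence at most one block is exceptional.

Define a labeling by $\ell(B)=a$ if $S_{B,a}$ is the only list of $s_B$ met by the image of $\phi$, and arbitrarily for the other blocks. Discard the following variable occurrences of $r$.
\begin{enumerate}
\item Those whose parent is mapped outside all lists. There are at most $3Lm$ rigid nodes of $s$ outside the lists, each with at most $\max(d,4)\le2d$ children. This accounts for at most $6dL\kappa N$ occurrences.
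\item Those whose parent is mapped into a list of the exceptional block $B$. Each of these $L$ lists has at most $d|B|$ leaves. This accounts for at most $dL\kappa N$ occurrences.
\item Those that cover, in some list $S_{B,\ell(B)}$, the leaf of a slot that collides under $\ell$. Since $\varphi$ is unsatisfiable, there are at most $\gamma N$ of them.
\end{enumerate}
The remaining occurrences cover only leaves of the lists $S_{B,\ell(B)}$. If two of them carry the same variable, they cover two different leaves that carry the same variable of $s$. That variable is not a $*$, so it is some $Y_{C,b}$. Then the two leaves belong to different slots of $C$, both of color $b$ under $\ell$. These slots collide, which is a contradiction. By~\eqref{eq:k},
\[\rep(r)\le(7dL\kappa+\gamma)N=2\gamma N\le\eps k.\qedhere\]
\end{proof}

Suppose that $\Sigma$ has a free symbol of arity $d$. Then $f$ is the only equational symbol in $t$ and $s$, and it occurs only in $\one$ and $\two$. Each flattened $f$-node has one non-variable argument in $t$ and two in $s$, and the terms share no variables. So every equational subproblem offers at most two ways to align arguments with equal heads. In the terminology of~\cite{CK}, these problems are total $2$-determined for A, total strict $2$-determined for C, and total $(2,1)$-distinct for AC.

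\section{Associative-Commutative Case}\label{sec:AC}

The only first-order signatures with an equational symbol not covered so far are the elementary AC ones. Their terms are nonempty multisets of \emph{atoms}, that is, of variables and nullary constants.

\begin{theorem}\label{thm:AC}
Let $\Sigma$ be elementary AC. Computing $\opt(t,s)$ for $\Sigma$-terms is NP-hard. For every fixed $\eps>0$, a generalization of rank at least $(1-\eps)\opt(t,s)$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rank}, $\opt(t,s)=\rank(t)$ holds if and only if $t\preceq_\cE s$. This matching problem is known to be NP-hard~\cite{Eker}, and we recall a reduction. Take an instance $a_1,\dots,a_{3m},b$ of the strongly NP-hard problem 3-Partition~\cite{GJ}, with $b/4<a_i<b/2$ and $\sum_ia_i=mb$. Let $t$ consist of $a_i$ copies of $X_i$ for each $i$, and let $s$ consist of $b$ copies of each of $Y_1,\dots,Y_m$. The terms have equal size, so a matcher maps each $X_i$ to one $Y_j$. Matchers therefore correspond to solutions.

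For the approximation, let $n$ be the input size and $c=\lceil1/\eps\rceil$. In a generalization of maximal rank, split each variable with $\mu$ occurrences into $\lceil\mu/c\rceil$ variables with at most $c$ occurrences each. The result is still a generalization. Of the $\mu-1$ repetitions of that variable, it loses $\lceil\mu/c\rceil-1\le(\mu-1)/c$. So its rank is at least $(1-\eps)\opt(t,s)$.

Up to renaming, such a term $r$ is given by the multiplicities of the constants and by the numbers $v_\mu$ of variables with $\mu$ occurrences, for $\mu\in[c]$. There are at most $(n+1)^{c+|\Sigma|}$ candidates. It remains to test $r\preceq_\cE t$, and likewise $r\preceq_\cE s$, in polynomial time.

Remove the constants of $r$ from $t$, and reject if this is impossible. Let $n_b$ be the remaining multiplicity of the atom $b$. Then $r\preceq_\cE t$ holds if and only if there are integers $e_{\mu,b}\ge0$ such that $n_b=\sum_\mu\mu\,e_{\mu,b}$ for all $b$, and the totals $e_\mu=\sum_be_{\mu,b}$ satisfy $e_\mu\ge v_\mu$, with $e_\mu=0$ whenever $v_\mu=0$. Here $e_{\mu,b}$ counts the copies of $b$ in the images of the variables with $\mu$ occurrences. The attainable vectors $(e_1,\dots,e_c)\in\{0,\dots,n\}^c$ can be computed by processing the atoms one at a time, in time $n^{O(c)}$.
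\end{proof}

\section{Optimality of the Factor $d$}\label{sec:opt}

We now combine the cases and return to higher-order terms.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<\eps<1/2$. Consider either of the following classes of inputs:
\begin{itemize}
\item the $\Sigma$-terms, for a first-order signature $\Sigma$ of maximal arity $d$ that has an equational symbol and is not elementary AC;
\item the lambda terms of arity at most $d$, over any signature with an equational symbol.
\end{itemize}
The factor $d$ can be achieved in polynomial time, while both of the following tasks are NP-hard:
\begin{enumerate}
\item to achieve the factor $d-\eps$;
\item to return a generalization on every input, and one of rank at least $(1+\eps)\,\syn(t,s)$ whenever $\opt(t,s)\ge(d-\eps)\,\syn(t,s)$.
\end{enumerate}
Under ETH, neither task can be solved in time $2^{O(n^{1-\beta})}$ for any $\beta>0$, where $n$ is the input size.
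\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. In the first class, $\Sigma$ has a full gap by Theorem~\ref{thm:A} or Theorem~\ref{thm:C}. Use it with a parameter $0<\eps'<\eps$ such that $(d-\eps')/(1+\eps')>d-\eps$. By (G1) and Lemma~\ref{lem:rank}, $\syn(t,s)\ge k$. If $\varphi$ is satisfiable, then $\opt(t,s)=\rank(t)\ge(d-\eps')k$. If not, then $\opt(t,s)\le(1+\eps')k$, because every generalization has skeleton size at most $k$.

Given an algorithm for either task, run it on $t,s$ and also compute the syntactic lgg. Accept if one of the two results has rank greater than $(1+\eps')k$. Unsatisfiable formulas are rejected. Let $\varphi$ be satisfiable. For the first task, the result has rank at least $(d-\eps')k/(d-\eps)>(1+\eps')k$. For the second, either $\syn(t,s)>(1+\eps')k$, or $\opt(t,s)\ge(d-\eps)\syn(t,s)$ and the result has rank at least $(1+\eps)k$. In all cases we accept.

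For the second class, let $f$ be an equational symbol. Apply Theorem~\ref{thm:C} to $\{f,g\}$, where $g$ is a new free symbol of arity $d$. Translate a term $u$ over this signature to the pattern $\hat u$ obtained by binding $g$ at the root and replacing each variable $Z$ by $Z(g)$. The translation preserves $\sk$, $\rep$, and the instance relation, with or without axioms. Conversely, a generalization of $\hat t$ and $\hat s$ has the form $\lambda g.r$, where the rigid nodes carry $f$ or $g$ and each variable occurrence is $Z$ or $Z(g)$. Erase the binder and these arguments, both in the generalization and in its two matchers. This gives a generalization of $t$ and $s$ with the same $\sk$ and $\rep$. So (G1)--(G3) hold for $\hat t$ and $\hat s$, and the same argument applies.

The reductions increase the size from $n$ to $n^{1+o(1)}$. An algorithm with the stated running time would therefore decide 3-SAT in time subexponential in the number of clauses. This contradicts ETH by the sparsification lemma~\cite{IPZ}.
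\end{proof}

The time bound is nearly tight. Each input term has $2^{O(n\log n)}$ variants modulo $\cE$, and every generalization is a syntactic generalization of some pair of variants. Computing the syntactic lggs of all pairs therefore solves the problem exactly in time $2^{O(n\log n)}$.

\begin{corollary}\label{cor:more}
Assume $\mathrm{P}\ne\mathrm{NP}$.
\begin{enumerate}
\item For lambda terms of unbounded arity over a signature with an equational symbol, no constant factor can be achieved in polynomial time.
\item Fix $\omega>0$ and replace the rank by $\sk+\omega\cdot\rep$. On either class of Theorem~\ref{thm:main}, the best constant factor achievable in polynomial time is exactly $1+\omega(d-1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, let $d$ grow in Theorem~\ref{thm:main}. For the second, a generalization of maximal skeleton size achieves the factor, by Lemma~\ref{lem:rank}. Conditions (G1)--(G3) make it NP-hard to distinguish an optimum of at least $(1+\omega(d-1-\eps))k$ from one of at most $(1+\omega\eps)k$, for every $\eps>0$.
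\end{proof}

The first-order lower bounds use only the instances of Sections~\ref{sec:A} and~\ref{sec:C}. They therefore hold in the fragments identified at the ends of those sections. They also hold for ground inputs if arbitrarily many nullary constants are allowed. Indeed, $t$ and $s$ share no variables, so replacing their variables by distinct new constants does not change their generalizations.

\section{Conclusion}

Modulo A, C, and AC, the symbols that a generalization preserves can be maximized in polynomial time. Outside elementary AC signatures, it is NP-hard to obtain any fixed fraction of the possible variable repetitions. Unless $\mathrm{P}=\mathrm{NP}$, the guarantee of being $\cE$-refined can thus be strengthened to a factor $d$ in rank and to no smaller constant. On the hard instances, this is also the gap between the syntactic lgg and the optimum that no efficient algorithm can be guaranteed to narrow.

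We have not determined the best factors for the other two linear-time fragments of~\cite{CK}, the total strict $1$-determined C problems and the total $(1,l)$-distinct AC problems. Nor have we treated finer higher-order measures, which would also reward short argument lists of free variables.

\end{document}
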